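# Querying Priced Information in Databases: Randomized Linear Deficiency without Preemption, and Tight Bounds for Chain Joins and AND/OR Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query with $k$ expensive predicates must be answered on a relation whose tuples share attribute values. The *deficiency* of an algorithm is the worst ratio between its expected cost and the cost of a cheapest certificate for the answer. Carmo et al. left three questions about this model, and we give a tight bound related to each.

For $k$ processors without preemption, we give a randomized polynomial time algorithm of deficiency at most $4k$. The previous bound was $O(k\log^2k)$. The expected cost of this algorithm is also at most $k\cdot\mathrm{OPT}+2k\gamma_{\max}$, where $\gamma_{\max}$ is the largest cost of a single evaluation. For $k\ge2$, the coefficient $k$ is optimal in polynomial time if the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Deterministically, we obtain deficiency $O(k\log k)$.

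For one processor, we attain the optimal randomized deficiency $(k+1)/2$ in polynomial time on all binary relations and, for every $k$, on chain joins and balanced hypergraphs. With unlimited computation we attain it on every relation, provided that the input has a unique minimal certificate.

Finally, consider a read-once AND/OR query whose largest minterm and maxterm have sizes $a$ and $b$. With one processor per attribute, its optimal deterministic deficiency is exactly $a+b-1$. The upper bound takes polynomial time with preemption and exponential time without it.

We do not settle whether $(k+1)/2$ is attainable on all instances for $k\ge3$, or whether the additive term $2k\gamma_{\max}$ can be removed.

## 1. INTRODUCTION

When a predicate has to inspect an image or a long sequence, the time to answer a query is dominated by the predicate evaluations. One evaluation can dispose of many tuples, because an attribute value may occur in all of them. An algorithm must therefore choose a good set of values to inspect while it is still learning which sets suffice.

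Carmo et al. [2007] model this situation by a hypergraph. They determine the best deterministic guarantee for conjunctive queries on one processor, and on several processors with preemption. They ask what happens with randomization, without preemption, and for other queries. These three questions are the subject of this paper.

### 1.1 Problem Statement

An instance consists of a $k$-partite, $k$-uniform hypergraph $G=(V,E)$ with classes $V_1,\dots,V_k$, known rational costs $\gamma\colon V\to\mathbb{Q}_{\ge0}$, and a hidden assignment $\delta\colon V\to\{0,1\}$. The classes represent attributes and the edges represent tuples. A vertex is *true* or *false* according to $\delta$, and evaluating $v$ reveals $\delta(v)$ in time $\gamma(v)$.

Until Section 4, the value of an edge is the conjunction of the values of its vertices. An *evaluation* is a set of vertices whose values determine the value of every edge. An algorithm may stop once the vertices it has evaluated form an evaluation. We write $\gamma(X)=\sum_{v\in X}\gamma(v)$ and $\gamma_{\max}=\max_v\gamma(v)$.

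In the *sequential case*, $\mathsf{sD}k\mathsf{O}$, there is one processor. In the *distributed case*, $\mathsf{dD}k\mathsf{O}$, processor $i$ evaluates the vertices of $V_i$, and communication is free. The cost is the elapsed time in both cases. In the *preemptive* model, work on a vertex may be interrupted and resumed later. In the *non-preemptive* model it may not.

Our algorithms begin by evaluating all vertices of cost zero, so the remaining costs are positive. A *cover* of a hypergraph is a vertex set meeting every edge, and the *rank* is the largest size of an edge. After a set $S$ has been evaluated, the *residual hypergraph* $H(S)$ has vertex set $V\setminus S$ and edges

$$\{e\setminus S:\ e\in E,\ e\not\subseteq S,\ e\cap S\text{ contains no false vertex}\}.$$

**Lemma 1.1.**

1. *$S$ is an evaluation if and only if $H(S)$ has no edges.*
2. *If $C$ is an evaluation, then $C\setminus S$ is a cover of $H(S)$.*
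3. *If $Q$ is a cover of $H(S)$, then every edge of $H(S\cup Q)$ is a proper subset of an edge of $H(S)$.*

*Proof.* A set determines the value of $e$ exactly when it contains a false vertex of $e$ or all of $e$. This gives (1) and (2). For (3), if $e$ contributes an edge to $H(S\cup Q)$, then it contributes $e\setminus S$ to $H(S)$, and $Q$ meets $e\setminus S$. □

In particular, an algorithm that evaluates a cover of the residual hypergraph in every round needs at most $k$ rounds.

### 1.2 Measuring the Performance of Algorithms

In the sequential case, $\mathrm{OPT}$ is the minimum of $\gamma(C)$ over all evaluations $C$. In the distributed case, it is the minimum of $\max_i\gamma(C\cap V_i)$, with or without preemption.

The *deficiency* of an algorithm is the least $c$ such that its expected cost is at most $c\cdot\mathrm{OPT}$ on every instance. The assignment $\delta$ is fixed before the algorithm makes its random choices.

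### 1.3 Statement of Results

**Randomization (Section 2).** The first question of Carmo et al. is whether their lower bound $(k+1)/2$ for $\mathsf{sD}k\mathsf{O}$ can be attained. They leave it open even for $k=2$ with exponential time. We attain it in polynomial time whenever all residual hypergraphs have integral covering polytopes (Theorem 2.3). This settles the case $k=2$, and it settles chain joins and balanced hypergraphs for every $k$. With unlimited computation, we attain it on arbitrary hypergraphs for assignments that have a unique minimal evaluation (Theorem 2.5).

**Preemption (Section 3).** The second question is whether a non-preemptive polynomial time algorithm can have deficiency $k$. We give a randomized one with expected cost at most

$$\min\{4k\cdot\mathrm{OPT},\ k\cdot\mathrm{OPT}+2k\gamma_{\max}\}$$

(Theorem 3.4). Thus the deficiency is linear in $k$, and the ratio is at most $k+o(1)$ when $k$ is fixed and $\gamma_{\max}=o(\mathrm{OPT})$. Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial time algorithm has a smaller coefficient than $k$, even with randomization and preemption (Theorem 3.2). We also improve the deterministic bound to $O(k\log k)$ (Theorem 3.5).

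**Other queries (Section 4).** Fix a nonconstant monotone query whose largest minterm and maxterm have sizes $a$ and $b$. Its optimal deterministic distributed deficiency lies between $\max\{a,b\}$ and $a+b-1$, and it equals $a+b-1$ for every read-once AND/OR formula (Theorems 4.1 and 4.2). The upper bound takes polynomial time with preemption and exponential time without it.

The first two questions, in their full generality, remain open. Section 5 states what is missing.

### 1.4 Related Work

Carmo et al. [2007] prove that $k$ is the optimal deterministic deficiency in the sequential and preemptive models. They obtain randomized deficiency $1+\sqrt2/2$ for $\mathsf{sD2O}$ and deterministic deficiency $O(k\log^2k)$ without preemption. We know of no published improvement of these two bounds. For two non-preemptive processors, Laber et al. [2002] obtain randomized deficiency $8/3$, which is better than our bound $4k$ at $k=2$. The gap between $3/2$ and $1+\sqrt2/2$ also arises for spanning trees under uncertainty [Megow et al. 2017], a problem that we do not treat.

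The study of a single priced formula begins with Charikar et al. [2002]. On one processor, the optimal deterministic ratio for a monotone function is $\max\{a,b\}$ [Cicalese and Laber 2011]. Laber [2004] improves on this by a constant factor for AND/OR trees using randomization.

We use several known ideas. Greedy packing is due to Bar-Yehuda and Even [1981], and charging random choices to the part of the optimum that they remove goes back to Pitt [1985]. Our rounding is systematic sampling [Madow 1949] in sorted order, analysed as by Shmoys and Tardos [1993]. Theorem 3.5 adapts the analysis of cup games [Dietz and Sleator 1987; Adler et al. 2003]. The probability that a query is unavoidable is used to guide algorithms by Bampis et al. [2021]. Theorem 4.2 is in the spirit of Blum and Impagliazzo [1987] and of the linear programming method of Cicalese and Laber [2011].

Our hardness result starts from a lemma of Manurangsi [2017], whose biclique hardness already gives the case $k=2$. For covers of minimum *total* weight in $k$-partite hypergraphs, the approximation threshold is instead about $k/2$ [Sachdeva and Saket 2011].

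## 2. THE SEQUENTIAL CASE

### 2.1 Lower Bounds

The arguments of Carmo et al. [2007, Theorems 2.1 and 2.3] apply to every hypergraph.

**Proposition 2.1.** *If $G$ has an edge, then every randomized algorithm has deficiency at least $(k+1)/2$ on the instances with hypergraph $G$.*

*Proof.* Give cost 1 to the vertices of one edge $e$. Make all other vertices false, with cost 0. Make one uniformly random vertex of $e$ false and the rest true. Then $\mathrm{OPT}=1$, and finding the false vertex of $e$ has expected cost at least $(k+1)/2$. □

### 2.2 A Deficiency-optimal Polynomial Randomized Algorithm

For a hypergraph $H$, let

$$P(H)=\Bigl\{z\in[0,1]^{V(H)}:\ \sum_{v\in e}z_v\ge1\text{ for every edge }e\Bigr\}.$$

We call $H$ *ideal* if every point of $P(H)$ is a convex combination of incidence vectors of covers. We call $G$ *residually ideal* if $H(S)$ is ideal for every $S$ and $\delta$.

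When the rank is $r$, we keep a budget of $(r+1)/2$ times the cost of the unevaluated part of an optimal evaluation. Evaluating a cover releases some of this budget in two ways: the rank drops, and the cover may contain vertices of the optimum. The following linear program finds a random cover for which these two savings pay its cost, whatever the optimum is.

**Lemma 2.2.** *If $H$ has rank at most $r$, there are $z\in P(H)$ and $y\ge0$ such that*

$$\sum_e y_e\ge2\sum_v\gamma(v)z_v,\qquad \sum_{e\ni v}y_e\le\gamma(v)(1+rz_v)\quad\text{for all }v.\tag{1}$$

*Proof.* For $z,p\in P(H)$, put

$$F(z,p)=\sum_v\gamma(v)(2z_v-p_v-rz_vp_v).$$

Given $p$, take $z_v=\min\{1,rp_v^2\}$. Every edge satisfies $\sum_{v\in e}rp_v^2\ge r/|e|\ge1$ by Cauchy–Schwarz, so $z\in P(H)$.

If $rp_v^2\le1$, the factor multiplying $\gamma(v)$ in $F$ is $-p_v(1-rp_v)^2\le0$. Otherwise it is $2-(r+1)p_v\le2-2\sqrt r\,p_v<0$. Hence $F(z,p)\le0$.

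The function $F$ is affine in each argument. By the minimax theorem, a single $z\in P(H)$ satisfies $F(z,p)\le0$ for all $p$. That is,

$$\min_{p\in P(H)}\sum_v\gamma(v)(1+rz_v)p_v\ge2\sum_v\gamma(v)z_v.$$

The weights on the left are nonnegative, so dropping the constraints $p_v\le1$ does not change the minimum. Linear programming duality now gives $y$. □

**Algorithm $\mathcal{A}$.** For $r=k,k-1,\dots,1$, while $H(S)$ has an edge:

1. Solve (1) for $H(S)$.
2. Draw a cover $Q$ of $H(S)$ with $\mathbb{P}(v\in Q)=z_v$ for all $v$.
3. Evaluate $Q$ and add it to $S$.

**Theorem 2.3.** *On residually ideal hypergraphs, Algorithm $\mathcal{A}$ runs in polynomial time and has deficiency $(k+1)/2$.*

*Proof.* By Lemma 1.1, the rank is at most $r$ when iteration $r$ starts, and the algorithm ends with an evaluation. A point of an explicitly given rational polytope can be written as a convex combination of its vertices in polynomial time [Grötschel et al. 1988]. This implements Step 2.

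Let $C$ be an optimal evaluation, and let $R=C\setminus S$ at the start of iteration $r$. Since $R$ covers $H(S)$, (1) gives

$$2\sum_v\gamma(v)z_v\le\sum_e y_e\le\sum_{v\in R}\gamma(v)(1+rz_v).$$

Conditionally on the past, therefore,

$$\mathbb{E}\Bigl[\gamma(Q)+\frac r2\gamma(R\setminus Q)\Bigr]\le\frac12\sum_{v\in R}\gamma(v)\bigl(1+rz_v+r(1-z_v)\bigr)=\frac{r+1}{2}\gamma(R).$$

These inequalities telescope, so the expected total cost is at most $\frac{k+1}{2}\gamma(C)$. Proposition 2.1 gives the matching lower bound. □

A *chain join* is a hypergraph whose edges are all the paths $v_1v_2\cdots v_k$, with $v_i\in V_i$, of a layered digraph. It represents a relation $R_1(A_1,A_2)\bowtie\cdots\bowtie R_{k-1}(A_{k-1},A_k)$. A hypergraph is *balanced* if its incidence matrix has no square submatrix of odd order with exactly two ones in each row and column.

**Corollary 2.4.** *The optimal randomized deficiency is $(k+1)/2$ on chain joins and on balanced hypergraphs, and it is attained in polynomial time. In particular, the optimal randomized deficiency of $\mathsf{sD2O}$ is $3/2$.*

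*Proof.* Balanced hypergraphs are ideal [Fulkerson et al. 1974]. The incidence matrix of $H(S)$ is a submatrix of that of $G$, so they are residually ideal.

For a chain join, delete the evaluated false vertices from the digraph. The edges of $H(S)$ are then the nonempty sets of unevaluated vertices of paths from $V_1$ to $V_k$. Let $z\in P(H(S))$, extended by zero on $S$. Let $d(v)$ be the least $z$-weight of a path from $V_1$ to $v$, not counting $v$. Choose $t$ uniformly in $[0,1)$ and put

$$Q=\{v\notin S:\ d(v)\le t<d(v)+z_v\}.$$

Consider a path from $V_1$ to $V_k$ whose unevaluated vertices are $u_1,\dots,u_j$, in order, with $j\ge1$. We have $d(u_1)=0$ and $d(u_{i+1})\le d(u_i)+z_{u_i}$. We also have $d(u_j)+z_{u_j}\ge1$, because a lightest path to $u_j$, followed by the rest of the given path, yields an edge of $H(S)$. The first $i$ with $d(u_i)+z_{u_i}>t$ thus has $u_i\in Q$.

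So $Q$ is a cover, and $\mathbb{P}(v\in Q)\le z_v$. Adding vertices at random turns these inequalities into equalities. Hence $H(S)$ is ideal. Finally, every bipartite graph is a chain join. □

### 2.3 Arbitrary Hypergraphs with a Unique Minimal Evaluation

The squared probabilities of Lemma 2.2 also work without integrality, if we restrict $\delta$ instead of $G$.

Call $v$ *forced* if it lies in an edge whose other vertices are all true, and let $M(\delta)$ be the set of forced vertices. Every evaluation contains $M(\delta)$, and $V\setminus\{v\}$ is an evaluation whenever $v$ is not forced. So there is a unique inclusion-minimal evaluation exactly when $M(\delta)$ is an evaluation. We then call $\delta$ *rigid*. This holds, for example, if no tuple fails more than one predicate.

**Theorem 2.5.** *For every $G$ and $\gamma$ there is a randomized algorithm, with no bound on its computation time, that is correct for all $\delta$ and has expected cost at most $\frac{k+1}{2}\mathrm{OPT}$ for every rigid $\delta$.*

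*Proof.* There are finitely many assignments and deterministic strategies. Apply the minimax theorem to the payoff $\mathrm{cost}-\frac{k+1}{2}\mathrm{OPT}$. It then suffices to prove the bound on average when $\delta$ is drawn from a known distribution on rigid assignments. After a history of probability zero, the strategy may evaluate everything.

For $v\notin S$, let $p_v$ be the conditional probability that $v\in M(\delta)$, given the history. By Lemma 1.1, $p\in P(H(S))$. While $H(S)$ has an edge, evaluate one vertex, choosing $v$ with probability $p_v^2/Z$, where $Z=\sum_up_u^2>0$.

For each $\delta$ and $v\in M(\delta)$, fix an edge $e_v$ that forces $v$. Consider the potential

$$\Phi=\sum_{v\in M(\delta)\setminus S}\gamma(v)\,\frac{|e_v\setminus S|+1}{2}.$$

Initially $\Phi\le\frac{k+1}{2}\mathrm{OPT}$, and $\Phi$ is never negative.

Fix $\delta$ and $v\in M(\delta)\setminus S$. The set $g=e_v\setminus S$ is an edge of $H(S)$. In one step, the expected decrease of the term of $v$ is

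$$\frac{\gamma(v)}{2Z}\Bigl((|g|+1)p_v^2+\sum_{u\in g\setminus\{v\}}p_u^2\Bigr)=\frac{\gamma(v)}{2Z}\sum_{u\in g}(p_v^2+p_u^2)\ge\frac{\gamma(v)p_v}{Z}\sum_{u\in g}p_u\ge\frac{\gamma(v)p_v}{Z}.$$

Averaging over $\delta$, the potential decreases in expectation by at least $\sum_v\gamma(v)p_v^2/Z$. This is exactly the expected cost of the step. Summing over the steps completes the proof. □

## 3. THE DISTRIBUTED CASE

### 3.1 Lower Bounds

The lower bound $k$ of Carmo et al. concerns deterministic algorithms. We show that, under a complexity assumption, it extends to randomized polynomial time algorithms. The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [2010] enters only through the following result.

**Lemma 3.1** [Manurangsi 2017, Lemma 4]. *Assume SSEH. For every $\eta>0$, given a hypergraph with edge family $L$, it is NP-hard to distinguish between these cases.*

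- *Yes: the vertices can be split into two equal halves, each of which contains at least $(1/2-\eta)|L|$ edges.*
- *No: every set of at most half of the vertices contains at most $\eta|L|$ edges.*

**Theorem 3.2.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $k\ge2$, $0<\varepsilon<1$ and $\beta\ge0$. No randomized polynomial time algorithm for $\mathsf{dD}k\mathsf{O}$, preemptive or not, has expected cost at most $(k-\varepsilon)\mathrm{OPT}+\beta\gamma_{\max}$ on all instances.*

*Proof.* Choose an integer $\ell$, and then $\eta>0$, such that

$$(k-\varepsilon)\Bigl(\frac1k+2^{-\ell}+2\ell\eta\Bigr)\le1-\frac{\varepsilon}{2k},\qquad k\ell\eta\le\frac{\varepsilon}{8k}.$$

Given an instance of Lemma 3.1, let $N=L^\ell$. By duplicating all edges we may assume that $\beta\le\varepsilon|N|/(4k)$. Call $x,x'\in N$ *adjacent* if, in every coordinate, their two members of $L$ intersect.

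Let each $V_i$ be a copy of $N$. The edges of $G$ are the tuples $(x_1,\dots,x_k)$ in which $x_1$ is adjacent to each of $x_2,\dots,x_k$. All vertices are false and have cost 1. The evaluations are therefore the covers of $G$.

*The Yes case.* Choose equally large families $L_0,L_1$, each of size at least $(1/2-\eta)|L|$, inside the two halves. A point of $N$ with all coordinates in $L_0\cup L_1$ receives a colour in $\{0,1\}^\ell$ in the natural way. Each colour has density at most $2^{-\ell}$, and the uncoloured points have density at most $2\ell\eta$. Adjacent coloured points have the same colour.

Divide the colours into $k$ groups of size at most $\lceil2^\ell/k\rceil$. In $V_i$, take the uncoloured points and the points with a colour in group $i$. These sets form a cover, so $\mathrm{OPT}\le(1/k+2^{-\ell}+2\ell\eta)|N|$. The supposed algorithm thus has expected cost at most $(1-\varepsilon/(4k))|N|$.

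*The No case.* We claim that any two subsets of $L^j$ of density greater than $j\eta$ contain an adjacent pair, with one point from each. For $j=1$, the union of the edges in either subset contains more than half of the vertices, so the two unions meet. For $j>1$, in either subset, more than an $\eta$ fraction of the first coordinates have a fibre of density greater than $(j-1)\eta$. Choose two such coordinates that intersect, and apply induction to their fibres. This proves the claim.

Suppose that a cover omits, in each $V_i$, a set $A_i$ of density greater than $k\ell\eta$. By the claim, for each $i\ge2$ the points with no neighbour in $A_i$ have density at most $\ell\eta$. Some point of $A_1$ then has a neighbour in each of $A_2,\dots,A_k$, which gives an uncovered edge. Hence every execution costs at least $(1-\varepsilon/(8k))|N|$.

In the Yes case, Markov's inequality shows that the cost is below this last value with probability at least $\varepsilon/(8k)$. Repeated simulation distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □

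### 3.2 A Randomized Non-preemptive Algorithm

The preemptive algorithm of Carmo et al. does part of the work on many vertices and keeps account of it. We replace a fraction $q$ of the work on a vertex by a full evaluation with probability $q$, and carry no partial work from one round to the next. A growing threshold keeps us from starting vertices that are too expensive.

For $\theta\ge0$, call $v$ *light* if $\gamma(v)\le\theta$. If some edge of $H(S)$ has no light vertex, put $Y(\theta)=\infty$. Otherwise compute the following *greedy packing*. Start with $y=0$, and write $y(v)=\sum_{e\ni v}y_e$. Scan the edges in a fixed order, raising each $y_e$ as far as the constraints $y(v)\le\gamma(v)$ on the light vertices allow. Put $Y(\theta)=\sum_ey_e$. The light vertices with $y(v)=\gamma(v)$ form a cover.

**Lemma 3.3.** *If $Y(\theta)<\infty$, one can draw in polynomial time a cover $Q$ of $H(S)$ that contains each light vertex $v$ with probability $y(v)/\gamma(v)$ and always satisfies*

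$$\gamma(Q\cap V_i)\le Y(\theta)+\min\{\theta,\gamma_{\max}\}\quad\text{for all }i.$$

*Proof.* List the light vertices of $V_i\setminus S$ in order of nonincreasing cost. Give them consecutive half-open intervals of lengths $y(v)/\gamma(v)\le1$, starting at 0. Choose $U$ uniformly in $[0,1)$, and select the vertices whose intervals contain one of $U,U+1,U+2,\dots$. The probabilities are as required. Light vertices with $y(v)=\gamma(v)$ are always selected, so doing this in every class gives a cover.

Let $g(x)$ be the cost of the vertex whose interval contains $x$, or 0 if there is none. Since $g$ is nonincreasing,

$$\gamma(Q\cap V_i)=\sum_{j\ge0}g(U+j)\le g(0)+\int_0^\infty g(x)\,dx\le\min\{\theta,\gamma_{\max}\}+\sum_{v\in V_i}y(v).$$

The last sum is at most $Y(\theta)$, because an edge has at most one vertex in $V_i$. □

**Algorithm $\mathcal{B}$.** Set $X=0$. While $H(S)$ has an edge:

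1. Find the least $\theta$ such that $X+Y(\theta)\le k\theta$.
2. Draw $Q$ as in Lemma 3.3, and increase $X$ by $Y(\theta)$.
3. Evaluate $Q$, wait for all processors to finish, and add $Q$ to $S$.

The function $Y$ is constant on each interval $[c,c')$ between consecutive vertex costs, and it is constant and finite from $\gamma_{\max}$ on. Hence the least $\theta$ exists and can be found with at most $|V|$ greedy packings.

**Theorem 3.4.** *Algorithm $\mathcal{B}$ is non-preemptive and runs in polynomial time, even if $k$ is part of the input. Its expected cost is at most*

$$\min\{4k\cdot\mathrm{OPT},\ k\cdot\mathrm{OPT}+2k\gamma_{\max}\}.$$

*Proof.* There are at most $k$ rounds by Lemma 1.1. Let $\theta_t$ and $Y_t$ be the values used in round $t$, taken to be 0 after termination. By Lemma 3.3, the cost is at most

$$\sum_{t=1}^kY_t+\sum_{t=1}^k\min\{\theta_t,\gamma_{\max}\}.\tag{2}$$

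Fix an optimal evaluation $C$, and let $\mu$ be the largest cost of a vertex in $C$. Then $\mu\le\min\{\mathrm{OPT},\gamma_{\max}\}$ and $\gamma(C)\le k\cdot\mathrm{OPT}$. Let $C_t$ be the part of $C$ that is unevaluated before round $t$. Call a round *good* if $\theta_t\ge\mu$, and *bad* otherwise.

At the end of a bad round, $X\le k\theta_t<k\mu$. Applying this to the last bad round shows that the sum of $Y_t$ over all bad rounds is at most $k\mu$.

In a good round, $C_t$ is a cover consisting of light vertices. Conditionally on the past,

$$\mathbb{E}[\gamma(C_t)-\gamma(C_{t+1})]=\sum_{v\in C_t}y(v)\ge Y_t.$$

Let $Z_t$ be $\gamma(C_t)$ plus the sum of $Y_j$ over the good rounds $j<t$. It follows that $\mathbb{E}Z_t\le\gamma(C)$ for all $t$. Consequently,

$$\mathbb{E}\sum_tY_t\le k\mu+\gamma(C).\tag{3}$$

To bound $\theta_t$, consider the candidate $\theta'=\mu+Z_t/k$ in round $t$. All of $C_t$ is light at this threshold, so $Y(\theta')\le\gamma(C_t)$. Thus $X+Y(\theta')\le k\mu+Z_t=k\theta'$. By minimality $\theta_t\le\theta'$, and so

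$$\mathbb{E}\theta_t\le\mu+\gamma(C)/k.\tag{4}$$

By (2) and (3), the expected cost is at most $\gamma(C)+k\mu+k\gamma_{\max}\le k\cdot\mathrm{OPT}+2k\gamma_{\max}$. By (2), (3) and (4), it is also at most $2\gamma(C)+2k\mu\le4k\cdot\mathrm{OPT}$. □

### 3.3 A Deterministic Non-preemptive Algorithm

**Theorem 3.5.** *There is a deterministic non-preemptive polynomial time algorithm for $\mathsf{dD}k\mathsf{O}$ with deficiency $O(k\log k)$.*

*Proof.* Let $s=2+\lceil\ln3k\rceil$. The algorithm works in phases, with a threshold $\theta$ that starts at the least positive cost and doubles after each phase. At the start of a phase, every unevaluated light vertex has *fill* $\varphi(v)=0$. The algorithm stops as soon as $H(S)$ has no edges. A phase has at most $k$ rounds, and round $j$ is as follows.

1. If some edge of $H(S)$ has no light vertex, abandon the phase.
2. Compute a greedy packing of $H(S)$ with capacities $(1-\varphi(v))\gamma(v)$ on the light vertices, and let $Y_j$ be its total. If $Y_1+\dots+Y_j>k\theta$, abandon the phase.
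3. Increase the fill of each light vertex $v$ by $y(v)/\gamma(v)$.
4. Each processor evaluates its remaining light vertices in order of nonincreasing fill, until it has spent time at least $s(Y_j+\theta)$ or has none left.

Round $j$ takes time at most $s(Y_j+\theta)+\theta$, so a phase takes at most $(2s+1)k\theta$.

After Step 3 the vertices of fill 1 form a cover. We claim that Step 4 evaluates all of them. Suppose that some processor leaves one of them unevaluated in round $t$. That processor has not run out of light vertices during the phase. Hence the set $D_j$ that it evaluated in round $j\le t$ satisfies $\gamma(D_j)\ge s(Y_j+\theta)$.

Put $A_j=D_j\cup\dots\cup D_t$ and $W_j=\gamma(A_j)$. Let $a_j$ be the average fill of $A_j$, weighted by cost, after Step 3 of round $j$. Then $a_t=1$. Step 3 of round $j$ raises the average fill of $A_j$ by at most $Y_j/W_j$. Moreover, when $D_{j-1}$ was chosen, its vertices were at least as full as those of $A_j$. Therefore $a_{j-1}\ge a_j-Y_j/W_j$, where $a_0=0$. Summing gives

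$$1\le\sum_{j=1}^t\frac{Y_j}{W_j}\le\frac1s\sum_{j=1}^t\frac{\gamma(D_j)}{W_j}\le\frac1s\Bigl(1+\ln\frac{W_1}{W_t}\Bigr)\le\frac{1+\ln3k}{s}<1,$$

since $W_1\le(2s+1)k\theta$ and $W_t\ge s\theta$. This contradiction proves the claim. By Lemma 1.1, a phase that is not abandoned finishes the query.

If $\theta\ge\mathrm{OPT}$, an optimal evaluation $C$ consists of light vertices, and its unevaluated part covers the residual hypergraph in each round. Then $\sum_jY_j\le\gamma(C)\le k\theta$, and the phase is not abandoned. The thresholds used thus sum to at most $4\cdot\mathrm{OPT}$, and the deficiency is at most $4(2s+1)k$. □

## 4. GENERAL QUERIES

We stay in the distributed case, but now the value of an edge $(v_1,\dots,v_k)$ is $f(\delta(v_1),\dots,\delta(v_k))$ for a fixed Boolean function $f$. Theorems 3.4 and 3.5 hold for every $f$. Indeed, let $H(S)$ consist of the sets $e\setminus S$ for the edges $e$ whose value is undetermined. Lemma 1.1 remains true, and those proofs use nothing else about the query.

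For monotone queries, the optimal deficiency can be much smaller than $k$. Let $f$ be monotone and nonconstant. A *minterm* is a minimal set of variables that forces $f=1$ when set to 1. A *maxterm* is a minimal set that forces $f=0$ when set to 0. Every minterm meets every maxterm. Let $a(f)$ and $b(f)$ be the largest sizes of a minterm and a maxterm. An AND/OR formula is *read-once* if no variable occurs in it twice.

### 4.1 Lower Bounds

**Theorem 4.1.** *For a nonconstant monotone query $f$, every deterministic distributed algorithm, preemptive or not, has deficiency at least $\max\{a(f),b(f)\}$. If $f$ is a read-once AND/OR formula, the deficiency is at least $a(f)+b(f)-1$.*

*Proof.* A *cascade* of length $w$ is a formula $x_1\circ_1(x_2\circ_2(\cdots\circ_{w-1}x_w))$ with each $\circ_j\in\{\wedge,\vee\}$. Setting all variables outside a largest minterm to 0 restricts $f$ to a conjunction of length $a(f)$. Dually, $f$ restricts to a disjunction of length $b(f)$.

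A read-once formula restricts to a cascade of length $a(f)+b(f)-1$, by induction. This is clear for a single variable. Let $f=g\wedge h$ with $b(g)\ge b(h)$, so that $a(f)=a(g)+a(h)$ and $b(f)=b(g)$. Restrict $h$ to a conjunction of length $a(h)$ and $g$ to a cascade of length $a(g)+b(g)-1$. The case $f=g\vee h$ is dual.

It remains to show that a restriction to a cascade of length $w$ forces deficiency at least $w$. Represent each fixed attribute by a single vertex of cost 0 with the prescribed value. Let $m>w^2+1$ and $n=m^2$, and take a complete $n$-ary tree of depth $w$ with root $u_0$. The nodes at depth $j\ge1$ have cost 1 and form the class of $x_j$. The edges are the root-to-leaf paths, without the root and with the fixed vertices added.

The *stopping* value at depth $j<w$ is 0 if $\circ_j=\wedge$ and 1 otherwise. At depth $w$ it is 0. The other value is *passing*. The adversary will give the passing value to the nodes $u_1,u_2,\dots$ of one path from the root, and the stopping value to all other nodes. The children of $u_0,u_1,\dots$, together with the fixed vertices, form an evaluation. Hence $\mathrm{OPT}\le n$.

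If the algorithm runs beyond time $wn$, we are done. Until then the total work is at most $w^2n$. Among any $m$ siblings, one therefore has had at most $w^2m$ work done on its descendants.

Stage $j$ begins with a node $u_{j-1}$ whose descendants have received at most $w^2m$ work. It ends when exactly $m$ children of $u_{j-1}$ have not been completely evaluated. The adversary then takes as $u_j$ one of these children whose descendants have received at most $w^2m$ work. One processor handles all the children of $u_{j-1}$, so the stage lasts at least $n-m-w^2m$.

The algorithm cannot stop before a stage ends. Indeed, some unevaluated child of $u_{j-1}$ has at most $w^2m<n$ evaluated descendants, so a path of unevaluated nodes leads from it to a leaf. The edge formed by $u_1,\dots,u_{j-1}$ and this path is undetermined.

The cost is thus at least $wn\bigl(1-(w^2+1)/m\bigr)$. Letting $m$ grow completes the proof. □

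### 4.2 Deterministic Algorithms

**Theorem 4.2.** *Fix a nonconstant monotone query $f$, and let $w=a(f)+b(f)-1$. Deficiency at most $w$ is achieved deterministically, in polynomial time with preemption and in exponential time without it. This is optimal for read-once AND/OR formulas.*

*Proof.* Consider an edge $e$, a minterm $M$ and a maxterm $D$, and identify $M$ and $D$ with the corresponding vertices of $e$. Call this triple *live* if $M$ has no evaluated false vertex and $D$ has no evaluated true vertex. The value of $e$ is undetermined exactly when it belongs to a live triple. A live triple was live at all earlier times, and $|M\cup D|\le w$.

Let $H_f(S)$ have the edge $(M\cup D)\setminus S$ for each live triple. Every evaluation $C$ meets every edge of $H_f(S)$. Indeed, if $e$ has value 1, then $C\cap e$ contains a minterm of true vertices. This minterm meets $D$ in a true vertex, which cannot be in $S$. The case of value 0 is dual.

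Without preemption, repeatedly evaluate a cover $Q$ of $H_f(S)$ that minimizes $\max_i\gamma(Q\cap V_i)$. Each round takes time at most $\mathrm{OPT}$ and lowers the rank, so there are at most $w$ rounds.

With preemption, let $\varphi(v)$ be the fraction of the work on $v$ done so far. In each step, find by linear programming a point $z\in P(H_f(S))$ that minimizes $\max_i\sum_{v\in V_i\setminus S}\gamma(v)z_v$. The minimum is at most $\mathrm{OPT}$. Put

$$\lambda=\min_{v:\,z_v>0}\frac{1-\varphi(v)}{z_v},$$

and spend time $\lambda z_v\gamma(v)$ on each $v\notin S$. The step takes time at most $\lambda\cdot\mathrm{OPT}$ and completes at least one vertex, so there are at most $|V|$ steps.

Take a triple that is live at the start of the last step. It was live at every step, so each step raised $\sum_{v\in M\cup D}\varphi(v)$ by at least its value of $\lambda$. This sum never exceeds $w$. The total time is therefore at most $w\cdot\mathrm{OPT}$. Optimality for read-once formulas follows from Theorem 4.1. □

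## 5. OPEN PROBLEMS

- Is deficiency $(k+1)/2$ attainable for $\mathsf{sD}k\mathsf{O}$ on all instances when $k\ge3$? A stronger information-theoretic lower bound would need both a hypergraph that is not residually ideal and assignments that are not rigid.
- Can the term $2k\gamma_{\max}$ in Theorem 3.4 be removed? Can a deterministic non-preemptive polynomial time algorithm achieve deficiency $O(k)$? Theorem 4.2 gives deficiency $k$ for conjunctions in exponential time, so any obstacle is computational.
- What is the exact distributed deficiency of a monotone query that is not read-once?

## REFERENCES

Adler, M., Berenbrink, P., Friedetzky, T., Goldberg, L. A., Goldberg, P., and Paterson, M. 2003. A proportionate fair scheduling rule with good worst-case performance. In *SPAA 2003*.

Bampis, E., Dürr, C., Erlebach, T., de Lima, M. S., Megow, N., and Schlöter, J. 2021. Orienting (hyper)graphs under explorable stochastic uncertainty. In *ESA 2021*.

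Bar-Yehuda, R. and Even, S. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms 2*.

Blum, M. and Impagliazzo, R. 1987. Generic oracles and oracle classes. In *FOCS 1987*.

Carmo, R., Feder, T., Kohayakawa, Y., Laber, E., Motwani, R., O'Callaghan, L., Panigrahy, R., and Thomas, D. 2007. Querying priced information in databases: the conjunctive case. *ACM Trans. Algorithms 3*.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., and Sahai, A. 2002. Query strategies for priced information. *J. Comput. System Sci. 64*.

Cicalese, F. and Laber, E. S. 2011. On the competitive ratio of evaluating priced functions. *J. ACM 58*.

Dietz, P. and Sleator, D. 1987. Two algorithms for maintaining order in a list. In *STOC 1987*.

Fulkerson, D. R., Hoffman, A. J., and Oppenheim, R. 1974. On balanced matrices. *Math. Programming Study 1*.

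Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Laber, E. S. 2004. A randomized competitive algorithm for evaluating priced AND/OR trees. In *STACS 2004*.

Laber, E. S., Parekh, O., and Ravi, R. 2002. Randomized approximation algorithms for query optimization problems on two processors. In *ESA 2002*.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist. 20*.

Manurangsi, P. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581. Extended abstract in *ICALP 2017*.

Megow, N., Meißner, J., and Skutella, M. 2017. Randomization helps computing a minimum spanning tree under uncertainty. *SIAM J. Comput. 46*.

Pitt, L. 1985. A simple probabilistic approximation algorithm for vertex cover. Tech. Rep., Yale University.

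Raghavendra, P. and Steurer, D. 2010. Graph expansion and the Unique Games Conjecture. In *STOC 2010*.

Sachdeva, S. and Saket, R. 2011. Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs. arXiv:1105.4175.

Shmoys, D. B. and Tardos, É. 1993. An approximation algorithm for the generalized assignment problem. *Math. Programming 62*.
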